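\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Deadbeat Limit and Long-Horizon Behavior\\ of a CVaR-LQ Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Riccati-like recursion that Chapman and Lessard introduced for a linear-quadratic problem with a Conditional Value-at-Risk (CVaR) objective. We ask how far its risk-aversion matrix $L$ can be pushed toward zero. For a controllable plant, the recursion is bounded and has a stabilizing fixed point for every $L>0$. If, in addition, the input matrix has full column rank and the controllability indices differ by at most one, then the steady-state gain tends to a minimum-time deadbeat gain as $L$ is scaled to zero. For all other indices, a finite-horizon gain diverges for suitable weights. We also show that the recursion can be chaotic for a controllable two-state plant, and that without controllability its boundedness is undecidable.
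\end{abstract}
\begin{IEEEkeywords}
Stochastic optimal control, Riccati equations, Linear systems
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} risk-averse controller usually has a parameter that trades average performance for protection against harmful outcomes. The classical example is exponential-utility (LEQR) control \cite{jacobson,whittle}, in which a scalar $\gamma>0$ leads from the LQR controller toward an $\mathcal H_\infty$ controller \cite{basar}. The range of this parameter is limited. For every plant, the LEQR synthesis breaks down once $\gamma$ is large enough.

The \emph{Conditional Value-at-Risk} (CVaR) \cite{rockafellar} is easier to interpret than exponential utility, but its exact optimization by dynamic programming uses an augmented state \cite{bauerle}. Chapman and Lessard \cite{CL} considered a linear-quadratic (LQ) CVaR problem with moment ambiguity. They derived a scalable Riccati-like recursion, in which a matrix $L>0$ sets the level of risk aversion. The LQR controller is recovered as $L\to\infty$, and each step of the recursion is well defined for every $L>0$.

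This raises a question that has no counterpart for LEQR: \emph{what is the most risk-averse controller in the family?} To answer it, one must know whether breakdown has disappeared or has only turned into growth with the horizon. The usual comparison arguments are unavailable, because the recursion does not preserve the semi-definite order. The infinite-horizon case is left open in \cite{CL}, and the limit $L\to0$ is not discussed there. Related work on risk-averse LQ control uses other criteria, which lead back to the standard Riccati recursion \cite{tsiamis,sopasakis}. We know of no earlier analysis of the dynamics of the recursion in \cite{CL}.

Here, we first show that for a controllable plant the recursion is bounded for every $L>0$. If the state matrix is invertible, this property characterizes controllability (Theorem \ref{thm:bounded}). Our main result identifies the risk-averse end of the family as \emph{minimum-time deadbeat control}, for controllable plants with independent inputs whose controllability indices differ by at most one. These include all controllable single-input plants. The condition on the indices is sharp (Theorem \ref{thm:deadbeat}). Between the two ends, the recursion can be chaotic (Theorem \ref{thm:chaos}). For general plants, no algorithm decides whether it stays bounded (Theorem \ref{thm:undec}). These results concern the recursion and its controller, rather than the optimal value of the CVaR problem.

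\section{A CVaR-LQ Recursion}
\subsection{Notation}
Inequalities between symmetric or Hermitian matrices refer to the semi-definite order. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the induced norm. Standard basis vectors are written $\mathbf e_i$. We call $\lambda\in\mathbb C$ an \emph{uncontrollable eigenvalue} of $(A,B)$ if $v^*A=\lambda v^*$ and $v^*B=0$ for some $v\neq0$.

\subsection{Linear-Quadratic System Model}
As in \cite{CL}, let $x_{t+1}=Ax_t+Bu_t+w_t$, where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $x_0$ is fixed. The disturbances are independent, with zero mean and covariance at most $\Sigma>0$. The cumulative cost is
\[
Z:=x_N^TQ_fx_N+\textstyle\sum_{t=0}^{N-1}c(x_t,u_t),\qquad c(x,u):=x^TQx+u^TRu,
\]
with $Q,R,Q_f>0$. For $\alpha\in(0,1]$, it is assessed by $\mathrm{CVaR}_\alpha(Z):=\inf_{s\in\mathbb R}\{s+\frac1\alpha E(\max(Z-s,0))\}$.

\subsection{The Recursion and Its Controller}
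Let $L>0$ and $S:=BR^{-1}B^T$. We index the recursion of \cite[Th.~3]{CL} by the number of remaining steps, which reverses the indexing used there:
\begin{equation}\label{rec}
P_0:=Q_f,\qquad P_{k+1}:=\mathcal R(P_k),\qquad
\mathcal R(P):=Q+A^T\big(P^{-1}-(P+L)^{-1}+S\big)^{-1}A.
\end{equation}
The inverse of $P^{-1}-(P+L)^{-1}$ is
\begin{equation}\label{hat}
\hat P:=P+PL^{-1}P.
\end{equation}
Therefore,
\begin{equation}\label{min}
x^T\mathcal R(P)x=\min_{u}\big\{c(x,u)+(Ax+Bu)^T\hat P(Ax+Bu)\big\},
\end{equation}
and the minimizer is $u=K(P)x$ with $K(P):=-(R+B^T\hat PB)^{-1}B^T\hat PA$. We write $K_k:=K(P_k)$.

The controller that we study is $u_t=K_{N-1-t}x_t$. Completing a square gives
\[
\max_w\big\{(y+w)^TP(y+w)-w^T(P+L)w\big\}=y^T\hat Py .
\]
Hence this input always satisfies the synthesis condition of \cite[Remark~4]{CL}, read as a non-strict inequality. Summing over time gives $Z\le x_0^TP_Nx_0+\sum_tw_t^T(P_{N-1-t}+L)w_t$. The choice $s=x_0^TP_Nx_0$ then yields the bound pursued in \cite{CL},
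\begin{equation}\label{bound}
\mathrm{CVaR}_\alpha(Z)\le x_0^TP_Nx_0+\frac1\alpha\sum_{k=0}^{N-1}\tr\big(\Sigma(P_k+L)\big).
\end{equation}

\begin{remark}[Relation to mean-variance control]\label{rem:mv}
Let $w$ be Gaussian with zero mean and covariance $\Sigma$, and let $\theta>0$. The mean of $(y+w)^TP(y+w)$ plus $\theta$ times its variance equals $y^T(P+4\theta P\Sigma P)y$ plus a constant. So for $L=(4\theta\Sigma)^{-1}$, the recursion \eqref{rec} solves the nested problem $V_t=\min_u\{c+E(V_{t+1})+\theta\,\mathrm{var}(V_{t+1})\}$ exactly. Our results therefore apply to that problem too. In \cite{tsiamis}, the same variance computation is applied to the stage cost instead of the value function.
\end{remark}

\section{Boundedness at Every Risk-Aversion Level}
Let $q>0$ be the largest number such that $Q\ge qL$. If $P\ge Q$, then $L^{-1}\ge qP^{-1}$, so
\begin{equation}\label{inflate}
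\hat P\ge(1+q)P .
\end{equation}

\begin{theorem}[Controllability removes breakdown]\label{thm:bounded}
Let $Q,R,L>0$.
\begin{enumerate}
\item[(a)] If $(A,B)$ is controllable, there is a constant $M$ such that $P_k\le MI$ for all $k\ge n+1$ and all $Q_f>0$. Moreover, $\mathcal R$ has a fixed point $P>0$. At every fixed point, the spectral radius of $A+BK(P)$ is at most $(1+q)^{-1/2}$.
\item[(b)] If $(A,B)$ has an uncontrollable eigenvalue $\lambda$ with $(1+q)|\lambda|^2\ge1$, then $\|P_k\|\to\infty$ for every $Q_f>0$.
\end{enumerate}
In particular, if $A$ is invertible, then $(P_k)$ is bounded for every $L>0$ if and only if $(A,B)$ is controllable.
\end{theorem}
\begin{IEEEproof}
(a) We pass to $X=P^{-1}$ and allow $X$ to be singular. For $X\ge0$, define
\begin{align*}
Y(X)&:=X(X+L^{-1})^{-1}X+S,\\
\Psi(X)&:=Q^{-1}-Q^{-1}A^T\big(Y(X)+AQ^{-1}A^T\big)^{-1}AQ^{-1}.
\end{align*}
Controllability gives $S+AQ^{-1}A^T>0$, so $\Psi$ is continuous on $\{X\ge0\}$. For $X>0$, the matrix inversion lemma gives $\Psi(X)=\mathcal R(X^{-1})^{-1}$. By continuity, $\Psi$ takes values in the compact convex set $\mathcal X:=\{X:0\le X\le Q^{-1}\}$.

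Suppose that $\Psi(X)v=0$, and let $w:=(Y(X)+AQ^{-1}A^T)^{-1}AQ^{-1}v$. Then $v=A^Tw$. Substituting this into the definition of $w$ gives $Y(X)w=0$, so $Xw=0$ and $B^Tw=0$. Thus,
\[
\ker\Psi(X)\subseteq A^T(\ker X\cap\ker B^T).
\]
By iteration, each $v\in\ker\Psi^n(X)$ has the form $(A^T)^nw$, where $B^T(A^T)^jw=0$ for $j=0,\dots,n-1$. Controllability forces $w=0$. Hence $\Psi^n(\mathcal X)$ is a compact set of positive definite matrices. It contains $P_k^{-1}$ for all $k\ge n+1$, which proves the bound.

By Brouwer's theorem, $\Psi$ has a fixed point in $\mathcal X$. This point lies in $\Psi^n(\mathcal X)$, so it is invertible, and its inverse is fixed by $\mathcal R$. At any fixed point $P$, with $K=K(P)$, equations \eqref{min} and \eqref{inflate} give $P\ge(1+q)(A+BK)^TP(A+BK)$. This bounds the spectral radius.

(b) Let $v\ne0$ satisfy $v^*A=\lambda v^*$ and $v^*B=0$. For $P>0$, let $\pi(P)>0$ be the largest number such that $P\ge\pi(P)vv^*$. Since $v^*(A+BK_k)=\lambda v^*$, equations \eqref{min} and \eqref{inflate} give
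\[
\pi(P_{k+1})\ge\pi(Q)+(1+q)|\lambda|^2\pi(P_k)\qquad\forall k\ge1 .
\]
Hence $\pi(P_k)\to\infty$. The final claim follows because $q\to\infty$ as $L\to0$.
\end{IEEEproof}

For a controllable plant, the right side of \eqref{bound} therefore grows at most linearly in $N$, however small $L$ is.

\section{A Deadbeat Limit}
In this section, $(A,B)$ is controllable, $B$ has rank $m$, and $L=\ell L_0$, where $L_0>0$ is fixed and $\ell\to0^+$. Let $\nu_1\ge\dots\ge\nu_m\ge1$ be the controllability indices, and define
\[
\nu:=\nu_1,\qquad \mu:=\nu_m,\qquad \beta_j:=2^{j-1}-1 .
\]
A gain $K$ is \emph{minimum-time deadbeat} if, for each $j$, the matrix $(A+BK)^j$ annihilates every state that can be steered to the origin in $j$ steps without noise.

\begin{theorem}[The most risk-averse controller]\label{thm:deadbeat}
Let $(A,B)$ be controllable with $\operatorname{rank}B=m$, and let $Q,R>0$.
\begin{enumerate}
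\item[(a)] Suppose that $\nu-\mu\le1$, and fix $L_0,Q_f>0$. For all sufficiently small $\ell$, the sequence $(P_k)$ converges to a fixed point $P_\infty(\ell)$. There is a minimum-time deadbeat gain $K_{\rm db}$, independent of $Q_f$, such that
\[
\sup_{k\ge0}\|K_k\|=O(1),\qquad \sup_{k\ge3\nu}\|K_k-K_{\rm db}\|=O(\ell).
\]
For $j=1,\dots,\nu$, exactly $\#\{i:\nu_i\ge j\}$ eigenvalues of $P_\infty(\ell)$ are of order $\ell^{-\beta_j}$.
\item[(b)] Suppose that $\nu-\mu\ge2$. Then there are $L_0,Q_f>0$ such that $\|K_\mu\|\to\infty$ as $\ell\to0^+$.
\end{enumerate}
\end{theorem}

The condition $\nu-\mu\le1$ holds whenever $m=1$, and it holds for a generic pair $(A,B)$ with $m\le n$. To prove the theorem, we introduce coordinates in which the recursion extends smoothly to $\ell=0$.

\subsection{Scaled Factorizations}
By Brunovsk\'y's theorem \cite{brunovsky}, a change of state coordinates and an invertible change $(x,u)\leftrightarrow(x,v)$ bring $x^+:=Ax+Bu$ to the form
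\[
x^+_{j,i}=x_{j+1,i}\quad(1\le i\le m,\ 1\le j\le\nu_i),\qquad x_{\nu_i+1,i}:=v_i .
\]
Formula \eqref{hat} is unchanged if $L$ is transformed like $P$, so we work in these coordinates. We call $j$ the \emph{level} of $x_{j,i}$. The states that can be steered to the origin in $j$ steps are those supported on levels $1,\dots,j$.

Let $\xi$ collect all the $x_{j,i}$, inputs included, in order of level. Thus $\xi$ consists of level 1 of $x$ followed by $x^+$. The stage cost is $\xi^TC\xi$ for some $C>0$, and $C_{11}$ denotes the level-1 block of $C$.

\begin{definition}[Scaled factors]
For $0\le k\le\nu-1$, the \emph{$k$-splitting} divides a state into $k+1$ blocks: one for each of the levels $1,\dots,k$, and one for all higher levels. By completing squares from the last block to the first, each $P>0$ can be written uniquely as
\[
P=T^TDT,\qquad D=\diag(\ell^{-\beta_1}d_1,\dots,\ell^{-\beta_{k+1}}d_{k+1}),
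\]
where $d_j>0$ and $T$ is block lower triangular with identity diagonal blocks. We call $(T,d)$ the \emph{scaled factors} of $P$.
\end{definition}

The $k$-splitting of $x^+$ divides $\xi$ into $k+2$ blocks: levels $1,\dots,k+1$, and the rest. Below, \emph{smooth} means infinitely differentiable up to and including $\ell=0$, for $(T,d)$ in any compact set and $\ell$ small.

\begin{lemma}[One step in scaled factors]\label{lem:step}
Let $P$ have scaled factors $(T,d)$ in the $k$-splitting. Write $TL_0^{-1}T^T+\ell D^{-1}=G^T\Lambda G$, where $G$ has the same form as $T$ and $\Lambda=\diag(\Lambda_1,\dots,\Lambda_{k+1})$. Then the objective in \eqref{min} equals
\begin{equation}\label{squares}
\sum_{j=1}^{k+2}\ell^{-\beta_j}(\bar T\xi)_j^T\,\bar d_j\,(\bar T\xi)_j ,
\end{equation}
where $\bar T$ is block lower triangular with identity diagonal blocks, and $(\bar T,\bar d)$ is a smooth function of $(T,d,\ell)$. At $\ell=0$,
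\begin{equation}\label{limitmap}
\bar T=\diag(I_m,T),\qquad \bar d_1=C_{11},\qquad \bar d_{j+1}=d_j\Lambda_jd_j .
\end{equation}
If $k\ge1$, then
\begin{equation}\label{subdiag}
\bar T_{k+2,k+1}=T_{k+1,k}+\ell^{2^{k-1}}d_{k+1}^{-1}G_{k+1,k}\,d_k+O(\ell^3).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The matrices $G$ and $\Lambda$ are smooth, and \eqref{hat} reads
\[
\hat P=\ell^{-1}T^TD\,G^T\Lambda G\,DT=\hat T^T\hat D\hat T,\qquad \hat T:=D^{-1}GDT,\quad \hat D:=\ell^{-1}D\Lambda D .
\]
For $j>i$, block $(j,i)$ of $D^{-1}GD$ is $\ell^{\beta_j-\beta_i}d_j^{-1}G_{ji}d_i$. So $\hat T$ is smooth and equals $T$ at $\ell=0$. Since $\beta_{j+1}=2\beta_j+1$, block $j$ of $\hat D$ is $\ell^{-\beta_{j+1}}d_j\Lambda_jd_j$.

In the variable $\diag(I_m,\hat T)\xi$, the objective has the matrix $\tilde C+\diag(0,\hat D)$, where $\tilde C$ is smooth and $\tilde C_{11}=C_{11}$. Complete squares from the last block to the first. The pivot of block $j\ge2$ is $\ell^{-\beta_j}d_{j-1}\Lambda_{j-1}d_{j-1}$ plus a smooth term, so its inverse is smooth and $O(\ell^{\beta_j})$. Each elimination therefore changes the remaining blocks by a smooth term that is $O(\ell)$. The resulting triangular factor $W$ is smooth, with $W_{ji}=O(\ell^{\beta_j})$ for $j>i$.

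This proves \eqref{squares} and \eqref{limitmap}, with $\bar T=W\diag(I_m,\hat T)$. When triangular factors of this form are multiplied, their first subdiagonal blocks add. This gives \eqref{subdiag}.
\end{IEEEproof}

\subsection{Proof of the Deadbeat Limit}
\begin{IEEEproof}[Proof of Theorem \ref{thm:deadbeat}]
An input in the last block of $\xi$ occurs only in the last term of \eqref{squares}. Minimizing over such inputs deletes their rows and columns from $\bar T$ and replaces the last $\bar d_j$ by a Schur complement. If the last block contains only inputs, its term disappears. Both the new factors and the minimizer are smooth functions of $(\bar T,\bar d)$.

This observation eliminates all inputs in two cases.
\begin{itemize}
\item If $k\le\mu-1$, every input lies in the last block.
\item If $k=\mu=\nu-1$, the last block contains only inputs. Once it is removed, the remaining inputs lie in the new last block.
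\end{itemize}
In both cases, $K(P)$ and the scaled factors of $\mathcal R(P)$ in the $\min(k+1,\nu-1)$-splitting are smooth in $(T,d,\ell)$. The scaled factors of $P_0$ in the $0$-splitting are $(I,Q_f)$.

(a) If $\nu-\mu\le1$, every step falls under one of the two cases. So for each fixed $k$, the gain $K_k$ and the scaled factors $z_k(\ell)$ of $P_k$ are smooth in $\ell$. From $k=\nu-1$ onward, each level is its own block, and $z_{k+1}=\Phi_\ell(z_k)$ for a single smooth family of maps $\Phi_\ell$.

By \eqref{limitmap}, $\Phi_0$ moves the entries of $T$ one level down and one level to the right, and it fills the first block column with zeros below the diagonal. After $\nu-1$ steps, $T=I$. From then on, the new $d_1$ is a constant, and the new $d_{j+1}$ depends only on the old $d_j$. Hence $\Phi_0^{2\nu}$ is a constant map, with some value $z^*=(I,d^*)$.

On a small closed ball around $z^*$, the map $\Phi_\ell^{2\nu}$ is within $O(\ell)$ of this constant in the $C^1$ norm. For small $\ell$, it is therefore a contraction of the ball. For $3\nu\le k<5\nu$, we have $z_k(\ell)=z^*+O(\ell)$, so these points lie in the ball. It follows that the whole sequence $z_k(\ell)$ converges to the fixed point of the contraction. Also, $z_k(\ell)=z^*+O(\ell)$ uniformly in $k\ge3\nu$.

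The orders of the eigenvalues now follow from $P_\infty=T^TDT$, and the original coordinates change them only by bounded factors. The estimates on $K_k$ hold with $K_{\rm db}$ equal to the gain at $(z^*,0)$.

At $(z^*,0)$ we have $\bar T=I$. So $K_{\rm db}$ sets the inputs of level $\nu+1$ to zero. It sets the inputs of level $\nu$, if there are any, to linear functions of the states of level $\nu$. Thus, if $x$ is supported on levels $1,\dots,j$, then $x^+$ is supported on levels $1,\dots,j-1$. This is the minimum-time deadbeat property.

(b) In the $1$-splitting, choose
\[
L_0^{-1}:=\begin{bmatrix}I&0\\ \Xi&I\end{bmatrix}^T\begin{bmatrix}I&0\\ \Xi&I\end{bmatrix},\qquad Q_f:=L_0^{1/2},
\]
where $\Xi$ will be specified. The first $\mu$ steps fall under the first case above. So for $k\le\mu$, the scaled factors of $P_k$ in the $k$-splitting are smooth in $\ell$. By \eqref{limitmap}, they satisfy $T=I+O(\ell)$ and $\bar T=I+O(\ell)$. Let $\theta_k$ be the entry of this $\bar T$ in the row of $x_{k+2,1}$ and the column of $x_{k+1,m}$.

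Since $\hat P_0=Q_f+\ell^{-1}I$, for $k=0$ we have $\bar T_{21}=(C_{22}+\hat P_0)^{-1}C_{21}=\ell C_{21}+O(\ell^2)$. The leading term does not depend on $\Xi$. For $k=1$ and $\ell=0$, we have $d_1=C_{11}$, $d_2=I$, and $G_{21}=\Xi$. By \eqref{subdiag}, $\theta_1-\theta_0$ is $\ell$ times one entry of $\Xi C_{11}$, up to $O(\ell^2)$. Choose $\Xi$ so that $\theta_1=\ell+O(\ell^2)$. For $2\le k\le\mu$, equation \eqref{subdiag} gives $\theta_k=\theta_{k-1}+O(\ell^2)$. Hence $\theta_\mu=\ell+O(\ell^2)$.

Now consider \eqref{squares} for $k=\mu$. The coordinate $x_{\mu+1,m}$ is the input $v_m$, and it lies in the second-to-last block. The coordinate $x_{\mu+2,1}$ lies in the last block, and it is a state because $\nu\ge\mu+2$. Let $\mathbf e$ be its basis vector in that block. Fix a state $x$ whose coordinates in the last block agree with the state coordinates of $\bar d_{\mu+2}^{-1}\mathbf e$, evaluated at $\ell=0$.

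Suppose that $K_\mu$ is bounded along a sequence $\ell\to0$. Then the minimizing $\xi$ is bounded along it. By optimality, $g:=\bar d_{\mu+2}(\bar T\xi)_{\mu+2}$ has zero input coordinates. In the limit, this condition and the state coordinates determine the last block of $\xi$ uniquely, so $g\to\mathbf e$. Set the derivative of \eqref{squares} with respect to $v_m$ to zero, and multiply by $\ell^{\beta_{\mu+2}}/2$. We obtain
\[
0=(\bar T_{\mu+2,\mu+1}^Tg)_m+O(\ell^{2^\mu})=\theta_\mu+o(\ell)=\ell+o(\ell),
\]
which is a contradiction.
\end{IEEEproof}

\begin{remark}[Conservatism of the bound]
In case (a), the long-run bound per stage in \eqref{bound} is of order $\ell^{1-2^{\nu-1}}$. For a single-input plant with five states, this is $\ell^{-15}$. The controller itself does not degrade in this way. Except in the last $3\nu$ steps, its closed-loop matrices are within $O(\ell)$ of one nilpotent matrix, so they contract a common norm. Hence $\mathrm{CVaR}_\alpha(Z)\le E(Z)/\alpha=O(N)$ uniformly in small $\ell$.
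\end{remark}

\begin{remark}[Relation to singular LQ design]
Deadbeat gains are known to arise from the standard Riccati equation with specially chosen singular weights \cite{leden}. In Theorem \ref{thm:deadbeat}(a), $Q$ and $R$ are arbitrary and fixed, and risk aversion alone produces the deadbeat behavior. By Remark \ref{rem:mv}, the same holds for nested mean-variance control as $\theta\to\infty$.
\end{remark}

\section{A Chaotic Example}
For $n=1$, the map $\mathcal R$ is nondecreasing, so every bounded sequence $(P_k)$ converges. Two states suffice for very different behavior. Consider the following data, for which $(A,B)$ is controllable:
\begin{equation}\label{data}
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}-93\\4\end{bmatrix},\quad Q=\begin{bmatrix}3&18\\18&262\end{bmatrix},\quad R=112,\quad L=I_2 .
\end{equation}

\begin{theorem}[Chaos with two states]\label{thm:chaos}
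For the data \eqref{data}, the segment of matrices $\left[\begin{smallmatrix}3&18\\18&p\end{smallmatrix}\right]$ with $346\le p\le598$ is invariant under $\mathcal R$. On this segment, $\mathcal R$ is topologically conjugate to the tent map $\tau\mapsto1-|2\tau-1|$ on $[0,1]$. The gains $K_k$ converge for only countably many $Q_f$ in the segment. For all data sufficiently close to \eqref{data}, the map $\mathcal R^{2j}$ has at least $2^j$ fixed points for every $j\ge1$.
\end{theorem}
\begin{IEEEproof}
On the segment, $\hat P_{11}=336$, $\hat P_{12}=18(p+4)$, and $\hat P_{22}=p^2+p+324$. Thus $B^T\hat P\mathbf e_1=72(p-430)$ and $R+B^T\hat PB=16((p-418)^2+3888)$. The map $\mathcal R$ changes only $p$, and we have
\[
p^+=598-\frac{324(p-430)^2}{(p-418)^2+3888},\qquad
K(P)=-\frac{9(p-430)}{2((p-418)^2+3888)}\begin{bmatrix}0&1\end{bmatrix}.
\]
The substitution $y=3(p-430)/(p-94)$ maps $[346,598]$ onto $[-1,1]$. It gives $p^+=598-1008y^2/(1+3y^2)$, and hence
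\[
y^+=f(y):=\frac{1-3y^2}{1+y^2}.
\]
The function $f$ maps each of $[-1,0]$ and $[0,1]$ monotonically onto $[-1,1]$. In the coordinate $\arcsin y$, its absolute slope inside each branch is
\[
|f'(y)|\sqrt{\frac{1-y^2}{1-f(y)^2}}=\frac{\sqrt8}{1+y^2}\ge\sqrt2 .
\]
So the $2^k$ intervals of monotonicity of $f^k$ shrink uniformly to points. Matching them in order with those of the tent map defines the conjugacy.

The gain takes each value at most twice on the segment. If $K_k$ converges, the orbit has a finite limit set, so it approaches a periodic orbit. By expansion, it reaches that orbit in finitely many steps. Only countably many points do so.

For the last claim, the conjugacy provides disjoint closed intervals $I_0,I_1$ such that two steps of $p\mapsto p^+$ send the endpoints of each interval strictly to opposite sides of $I_0\cup I_1$. (For the tent map, take $[0.3,0.45]$ and $[0.55,0.7]$.) Let $\mathcal B_i$ be the box $|P_{11}-3|\le\eta$, $|P_{12}-18|\le\eta$, $P_{22}\in I_i$. For small $\eta$ and all data sufficiently close to \eqref{data}, two properties hold on each box. First, $\mathcal R^2(P)_{11}$ and $\mathcal R^2(P)_{12}$ are within $\eta$ of $3$ and $18$. Second, on the two end faces, $\mathcal R^2(P)_{22}$ lies on opposite sides of $I_0\cup I_1$.

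Fix a binary word $i_1\cdots i_j$. Consider the equations $\mathcal R^2(P^{(a)})-P^{(a+1)}=0$ on $\mathcal B_{i_1}\times\dots\times\mathcal B_{i_j}$, with $a$ taken modulo $j$. Each scalar component changes sign between its own pair of opposite faces. The Poincar\'e--Miranda theorem \cite{kulpa} gives a common zero, and distinct words give distinct fixed points of $\mathcal R^{2j}$.
\end{IEEEproof}

\begin{remark}[Relation to LEQR and LQ games]
The LEQR map preserves the semi-definite order. Started from $Q_f=Q$, its iterates increase, so they either converge or break down. Cycles have been observed numerically in the coupled Riccati recursions of general-sum LQ games \cite{salizzoni}.
\end{remark}

\section{Undecidability Without Controllability}
Theorem \ref{thm:bounded} says nothing about an uncontrollable plant whose uncontrollable eigenvalues are all zero. For this class, there is no computable test for boundedness.

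\begin{theorem}[No general breakdown test]\label{thm:undec}
Let $B=0$ and $L=I$. No algorithm decides, given $n$ and rational $n\times n$ matrices $A,Q,Q_f$ with $A$ nilpotent and $Q,Q_f>0$, whether $(P_k)$ is bounded.
\end{theorem}

One may append a decoupled controllable state to obtain the same conclusion with $B\ne0$. We prove the theorem through two supporting results.

\begin{definition}[Networks]
A \emph{gate} is a map $z\mapsto F(z)+|z|^2E(z)$ between Euclidean spaces, where $E$ and $F$ are affine with rational coefficients. A \emph{network} is a finite composition of gates that maps a space to itself.
\end{definition}

\begin{lemma}[The recursion runs networks]\label{lem:embed}
Given a network $\Phi$ and a rational point $z_0$, one can compute data as in Theorem \ref{thm:undec} such that $(P_k)$ is bounded if and only if $(\Phi^j(z_0))_{j\ge0}$ is bounded.
\end{lemma}
\begin{IEEEproof}
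For matrices $U,V$ of equal size and a symmetric matrix $\Delta$, define
\[
\mathcal T_{U,V}(\Delta):=U^T\Delta^2U+U^T\Delta V+V^T\Delta U .
\]
Let a gate send $z$ to $z'$. The column vectors $p:=(1,z)$ and $p':=(1,z')$ satisfy $p'=F_0p+|p|^2E_0p$ for fixed rational matrices $E_0,F_0$. Three maps of the form $\mathcal T_{U,V}$ send $pp^T$ to $p'p'^T$:
\begin{enumerate}
\item Choose $U,V$ with $U^Tp=(E_0p,1)$ and $V^Tp=(F_0p,0)$ for all $z$. The last column of the result is $(p',|p|^2)$.
\item Choose $U=\mathbf e\mathbf e^T$ and $V=I-\mathbf e\mathbf e^T$, where $\mathbf e$ is the last basis vector. The result has the form $\left[\begin{smallmatrix}0&p'\\p'^T&*\end{smallmatrix}\right]$.
\item Choose $U=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$ and $V=0$. The result is $p'p'^T$.
\end{enumerate}
Do this for each gate of $\Phi$. Place the $i$th pair of matrices in block position $(i,i+1)$, taken cyclically, of two square matrices $U,V$. If $\Delta$ is supported on diagonal block $i$, then $\mathcal T_{U,V}$ applies the $i$th map and moves the result to block $i+1$. Let $\Delta_0$ have $(1,z_0)(1,z_0)^T$ as its first diagonal block and zeros elsewhere. Its orbit under $\mathcal T_{U,V}$ is bounded if and only if $(\Phi^j(z_0))$ is bounded.

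The directed graph of the nonzero entries of $U$ has no cycle. Indeed, the only edge of step 2 ends at an index whose row in step 3 is zero. After permuting coordinates, we may assume that $U$ is strictly upper triangular.

For $\Omega=\diag(\omega_1,\omega_2,\dots)$, define $\tilde V:=V-(\Omega+\frac12I)U$ and
\[
A:=\begin{bmatrix}U&0\\ \tilde V&0\end{bmatrix},\qquad P(\Delta):=\begin{bmatrix}\Omega+\Delta&I\\I&I\end{bmatrix}.
\]
The matrix $A$ is nilpotent. Expanding gives $A^T(P(\Delta)+P(\Delta)^2)A=\diag(\Theta+\mathcal T_{U,V}(\Delta),0)$, where
\[
\Theta:=U^T(I+\Omega+\Omega^2)U+U^T(\Omega+2I)\tilde V+\tilde V^T(\Omega+2I)U+3\tilde V^T\tilde V .
\]
The leading $j\times j$ block of $\Theta$ depends on $\Omega$ only through the first $j$ columns of $\Omega U$. These involve only $\omega_1,\dots,\omega_{j-1}$. So we may choose integers $\omega_j>1$ one at a time to make all leading principal minors of $\Omega-\Theta-I$ positive. Then $Q:=P(-\Theta)$ and $Q_f:=P(\Delta_0)$ are positive definite. Since $\mathcal R(P)=Q+A^T(P+P^2)A$, we have $P_k=P(\mathcal T_{U,V}^k(\Delta_0))$ for all $k$.
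\end{IEEEproof}

A \emph{FRACTRAN program} is a finite list of positive fractions $a_i/b_i$ in lowest terms. It repeatedly replaces a positive integer $\kappa$ by $\kappa a_i/b_i$, where $i$ is the first index such that $b_i$ divides $\kappa$. It halts if there is no such index. It is undecidable whether a given program halts on a given input \cite{conway}.

\begin{lemma}[Networks run programs]\label{lem:machine}
Given a FRACTRAN program and an input, one can compute a network $\Phi$ and a rational point $z_0$ whose orbit is unbounded if and only if the program halts.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a counter machine.} The machine has counters $(\kappa_1,\kappa_2)$. Its modes are $(\mathrm I,j)$, where $j$ is a residue modulo $\prod_ib_i$, and $(\mathrm{II},i)$. It starts in mode $(\mathrm I,0)$ with counters $(\kappa,0)$.
\begin{itemize}
\item In mode $(\mathrm I,j)$, if $\kappa_1>0$, it adds $(-1,1)$ to the counters and $1$ to $j$. If $\kappa_1=0$, it moves to $(\mathrm{II},i)$ for the first $i$ such that $b_i$ divides $j$, or halts if there is none.
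\item In mode $(\mathrm{II},i)$, if $\kappa_2>0$, it adds $(a_i,-b_i)$ to the counters. If $\kappa_2=0$, it moves to $(\mathrm I,0)$.
\end{itemize}
This machine halts if and only if the program does. Call a maximal run of configurations with modes of the same type (I or II) a \emph{sweep}. In each sweep, both counters are strictly monotone, and each takes the value zero.

\emph{Step 2: requirements on $\Phi$.} Let $z=(s,x_1,x_2,y)$. The vector $s$ encodes a mode $\sigma$ by being close to $\mathbf e_\sigma$, and $x_i$ approximates $2^{-\kappa_i}$. Let $\mathcal D$ be the set of $z$ such that $x_1,x_2\in[0,0.6]\cup[0.8,1.2]$ and
\[
\varepsilon:=|s-\mathbf e_\sigma|+|y|\le1/4\quad\text{for some mode }\sigma .
\]
We read $x_i\ge0.8$ as $\kappa_i=0$. The set $\mathcal D$ is a finite disjoint union of compact convex pieces. On each piece, the machine prescribes a next mode $\sigma'$, counter increments $\iota_1,\iota_2$, and a halting flag $h\in\{0,1\}$. (If $h=1$, take $\sigma'=\sigma$ and $\iota_1=\iota_2=0$.)

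Define $\lambda_i:=2^{-\iota_i}$ if $x_i\le0.6$, and $\lambda_i:=2^{-\iota_i}/x_i$ otherwise. Let $\delta:=(\varepsilon+x_1+x_2)/100$. We require that $(s',x_1',x_2',y'):=\Phi(z)$ satisfy
\begin{align}
|s'-\mathbf e_{\sigma'}|+|y'-y^2-4h|&\le\delta&&\text{on }\mathcal D,\label{req1}\\
|x_i'-\lambda_ix_i|&\le\delta\lambda_ix_i&&\text{on }\mathcal D,\ i=1,2,\label{req2}\\
y'&\ge y^2-1&&\text{everywhere}.\label{req3}
\end{align}

\emph{Step 3: such a network can be computed.} Approximate the functions $\mathbf e_{\sigma'},\lambda_1,\lambda_2,h$ in $C^1(\mathcal D)$ by polynomials with rational coefficients. By adding small linear functions of $s$, make the approximations exact at the points $z_\sigma:=(\mathbf e_\sigma,0,0,0)$.

Evaluate these polynomials on a work vector $w$, which starts as $z$. Each operation appends to $w$ either an affine function of $w$ or a product $w_aw_b$. Finish with two products in which $w_a=x_i$ and $w_b$ is the approximation of $\lambda_i$. For a small rational $\eta>0$, replace each product by
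\[
w_a\Big(w_b+\eta|w|^2-\eta\sum_\sigma s_\sigma|w^\sigma|^2\Big),
\]
where $w^\sigma$ is the work vector at that operation for the input $z_\sigma$. By completing the square in $w$, this operation is a translation followed by a gate. The replacement changes nothing at the points $z_\sigma$, and its effect tends to zero in $C^1(\mathcal D)$ as $\eta\to0$.

We obtain outputs $s'$, $\tilde h$, and $x_i'=x_i\tilde\lambda_i$, where $\tilde h$ and $\tilde\lambda_i$ are polynomials in $z$ that approximate $h$ and $\lambda_i$. A final gate, applied to $(y,2\tilde h,\eta s',\eta x_1',\eta x_2')$, returns $s',x_1',x_2'$, and
\[
y':=y^2+4\tilde h^2+\eta^2\big(|s'|^2+x_1'^2+x_2'^2-1\big).
\]
For $\eta\le1$, \eqref{req3} holds. The errors $s'-\mathbf e_{\sigma'}$, $\tilde\lambda_i/\lambda_i-1$, and $y'-y^2-4h$ vanish at each $z_\sigma$ and can be made arbitrarily small in $C^1(\mathcal D)$. On the piece that contains $z_\sigma$, we have $|z-z_\sigma|\le100\delta$. On the pieces that contain no such point, we have $\delta\ge0.008$. So \eqref{req1} and \eqref{req2} can be met.

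For a given network, \eqref{req1}--\eqref{req3} form a first-order sentence over the ordered field of reals, and such sentences are decidable \cite{tarski}. Enumerating networks therefore finds one that works.

\emph{Step 4: errors do not accumulate.} Let $z_0:=(\mathbf e_{(\mathrm I,0)},2^{-\kappa},1,0)$. We claim that at each configuration $(\sigma,\kappa_1,\kappa_2)$ of the machine, the corresponding point of the orbit satisfies
\[
\varepsilon\le0.048,\qquad \rho_i:=2^{\kappa_i}x_i\in[0.8,1.2]\quad(i=1,2).
\]
This places the point in the correct piece of $\mathcal D$. Assume that the claim holds up to some non-halting configuration. By \eqref{req1}, the next error satisfies
\[
\varepsilon'\le y^2+\delta\le\varepsilon/2+(x_1+x_2)/100\le0.048 .
\]
Consider any interval of the times covered so far that lies within two consecutive sweeps. Strict monotonicity of the counters gives $\sum(x_1+x_2)\le1.2\cdot8=9.6$ on this interval. Summing the recursion for $\varepsilon$ gives $\sum\varepsilon\le2(0.048+0.096)$. Hence $\sum\delta\le0.1$.

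By \eqref{req2}, a step multiplies $\rho_i$ by a factor in $[1-\delta,1+\delta]$ if $\kappa_i>0$. If $\kappa_i=0$, the step resets $\rho_i$ to a value in $[1-\delta,1+\delta]$. The latest reset, or the initial time, lies in the current or the previous sweep. So the next $\rho_i$ lies in $[0.9,e^{0.1}]$, which proves the claim.

If the machine never halts, the orbit stays in $\mathcal D$. If it halts, \eqref{req1} gives $y'>3$, and \eqref{req3} then drives $y$ to infinity.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:undec}]
By Lemmas \ref{lem:embed} and \ref{lem:machine}, a test for boundedness of $(P_k)$ would decide whether a FRACTRAN program halts.
\end{IEEEproof}

\begin{remark}[Relation to polynomial dynamics]
Storing a counter as an exponentially small quantity is a known device in analog computation, e.g., see \cite{kilian}. It was shown recently that checking a linear inequality along a given orbit of a polynomial map is undecidable \cite{positivity}. That result does not directly give Theorem \ref{thm:undec}, because Lemma \ref{lem:embed} realizes only maps whose nonlinearities involve the norm of the entire work vector. Lemma \ref{lem:machine} is designed to tolerate the resulting errors.
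\end{remark}

\section{Concluding Remarks}
For controllable plants, the recursion of \cite{CL} avoids breakdown in a strong sense: it is bounded in the horizon at every risk-aversion level. If the inputs are independent and the controllability indices differ by at most one, the family of controllers runs from LQR to minimum-time deadbeat control. However, iterating the recursion need not produce a stationary controller, and without controllability even its boundedness is undecidable.

Several questions remain. Theorem \ref{thm:deadbeat}(b) concerns one finite-horizon gain, and we have not determined the limiting stationary gains when $\nu-\mu\ge2$. We also do not know whether convergence is decidable for controllable plants, or whether a fixed point from Theorem \ref{thm:bounded} can be computed efficiently.

\end{document}
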